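\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bb}{\mathbf b}
\newcommand{\sC}{\mathsf C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{On The Exact Zone of Validity of The Two-Way Cluster-Robust Standard Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Central limit theorems for two-way clustered triangular arrays support gaussian critical values at a fixed significance level. They say nothing about the relative accuracy of small $p$-values. This paper determines how far into the tails the gaussian approximation holds, both for the sample mean and for the $t$-statistic built on the two-way cluster-robust (TWCR) standard error. Under a Lindeberg-type condition, the relative error vanishes uniformly up to $x_n$ if and only if $x_n^3\kappa\to0$ and $x_n^4H\to0$. Here $\kappa$ is an explicit skewness coefficient and $H$ measures the concentration of the interactive factors. We also obtain the skewness correction that applies when only the second condition holds. Any degree of degeneracy and any ratio of the two cluster counts are allowed. The central limit theorem of Chiang and Sasaki (2023) follows as a special case, under weaker assumptions.
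\end{abstract}

\section{Introduction}

Data indexed by firms and markets, or by workers and years, are typically dependent along both indices. Applied researchers deal with this by dividing an estimate by the two-way cluster-robust (TWCR) standard error of Cameron, Gelbach and Miller \cite{CGM} and Thompson \cite{Th}, and referring the ratio to a gaussian table.

Menzel \cite{Me} showed that interactions between the two dimensions can make the limit law non-gaussian. Chiang and Sasaki \cite{CS} responded with a central limit theorem (CLT) for triangular arrays, according to which the mean is asymptotically gaussian when the interaction is spread over many factors.

A CLT controls the absolute error of a tail probability. A researcher who reports a very small $p$-value, or who corrects for many hypotheses, needs control of the \emph{relative} error, and needs it for the statistic actually computed. How many factors does this take, and what else matters?

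We answer this question with a necessary and sufficient condition. Two numbers determine the zone $[0,x_n]$ on which the gaussian tail is relatively accurate. One is a concentration index $H$, which contains the quantity in the Hall-type condition of \cite{CS} and two further terms. The other is a skewness coefficient $\kappa$, which studentization changes. Under a Lindeberg-type assumption, the zone is valid exactly when $x_n^4H\to0$ and $x_n^3\kappa\to0$. The necessity holds for every sequence of arrays satisfying the assumption, and not merely in a worst case.

{\bf Relation to the Literature:}
The closest result is Theorem 1 of \cite{CS}, which belongs to the line of CLTs for degenerate $U$-statistics of Hall \cite{Ha} and de Jong \cite{dJ}. Non-degenerate arrays are treated in \cite{DDG21}. Among later papers, Yap \cite{Yap} allows heterogeneous clusters, and Imai \cite{Im} gives high-dimensional gaussian approximations that allow degeneracy. Davezies, D'Haultf\oe uille and Guyonvarch \cite{DDG25} construct tests that are asymptotically exact in gaussian regimes and conservative otherwise. Hounyo, Lin, Song and Wang \cite{HLSW} prove Berry--Esseen bounds for a different estimator based on random matchings. These results concern fixed levels or absolute errors.

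Relative errors are the subject of Cram\'er-type theorems. For studentized statistics they are available for independent sums \cite{JSW}, non-degenerate one- and two-sample $U$-statistics \cite{SZ,CSZ}, and locally dependent sums \cite{Loc}. With known variance they are available for Wiener chaos \cite{ST,FK}, homogeneous sums \cite{FK}, and double index permutation statistics \cite{LSX}. Ge, Sang and Shao \cite{GSS} obtain logarithmic tail asymptotics for self-normalized degenerate $U$-statistics. To our knowledge, no earlier relative-error result covers the TWCR $t$-statistic across degenerate regimes, or characterizes the zone for general two-way arrays.

The proof uses Cram\'er's change of measure. We apply it in two stages, first to the columns and then to the rows given the columns, with linear densities reminiscent of the products of McLeish \cite{Mc}. Controlling a nonlinear remainder by a concentration inequality under the new measure is the strategy of Shao and Zhou \cite{SZ}. Our inequality rests on sample splitting, a classical device in Berry--Esseen theory for $U$-statistics \cite{CJ}.

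\section{How Small a $p$-Value Can We Trust?}\label{sec:when}

We begin with an informal illustration. Let $N=T$ and
\begin{equation}\label{eq:design}
D_{it}=\sum_{j=1}^J\Big\{\alpha_{ij}\gamma_{tj}-\sqrt{c/N}\,(\alpha_{ij}+\gamma_{tj})\Big\},
\end{equation}
with independent $N(0,1)$ factors. Up to location and scale, this is the simulation design of \cite{CS} without idiosyncratic noise. The parameter $c\ge0$ sets the strength of the additive effects.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline\hline
Additive effects & Accurate on $[0,x_n]$ iff & Accurate down to level $1/m$ iff\\
\hline
None ($c=0$) & $x_n=o(J^{1/4})$ & $\log m=o(J^{1/2})$\\
Weak ($c\asymp1$) & $x_n=o(J^{1/6})$ & $\log m=o(J^{1/3})$\\
Strong ($c\asymp N$) & $x_n=o((JN)^{1/6})$ & $\log m=o((JN)^{1/3})$\\
\hline\hline
\end{tabular}
\caption{Relative accuracy of TWCR $p$-values in model \eqref{eq:design}, for $x_n\to\infty$ with $x_n=o(N^{1/4})$. The last column sets $x_n\asymp\sqrt{\log m}$.}\label{tab:when}
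\end{table}

The last column of Table \ref{tab:when} is the requirement for a Bonferroni correction over $m$ hypotheses. At a fixed level, all three rows are gaussian once $J$ is large. In the tails they differ, and weak additive effects are worse than none. Section \ref{sec:examples} derives the table from the theorem of Section \ref{sec:main}.

\section{The Main Result}\label{sec:main}

All objects depend on an index $n\to\infty$, which we mostly suppress. For $i\le N$ and $t\le T$, let
\[
D_{it}=f_n(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad E[D_{it}]=0,\qquad 0<E[D_{it}^2]<\infty,
\]
where $(\alpha_i)$, $(\gamma_t)$ and $(\varepsilon_{it})$ are three independent i.i.d.\ families with values in Borel spaces. Let $\hat\theta=(NT)^{-1}\sum_{i,t}D_{it}$ and $\tilde D_{it}=D_{it}-\hat\theta$. The TWCR variance estimator is
\begin{equation}\label{eq:twcr}
\hat\sigma^2=\frac1{(NT)^2}\Big\{\sum_i\Big(\sum_t\tilde D_{it}\Big)^2+\sum_t\Big(\sum_i\tilde D_{it}\Big)^2-\sum_{i,t}\tilde D_{it}^2\Big\}.
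\end{equation}
We study
\[
S=\hat\theta/\Var(\hat\theta)^{1/2}\qquad\text{and}\qquad \cT=\hat\theta/\hat\sigma .
\]
When $\hat\sigma^2\le0$, we set $\cT$ to $+\infty$, $-\infty$ or $0$ according to the sign of $\hat\theta$. Both statistics are scale invariant, so \emph{we normalize $\Var(\hat\theta)=1$ throughout}.

As in \cite{CS}, decompose
\begin{equation}\label{eq:hoeff}
S=\sum_ia_i+\sum_tb_t+\sum_{i,t}u_{it},\qquad u_{it}=w_{it}+r_{it},
\end{equation}
where $a_i=N^{-1}E[D_{it}|\alpha_i]$, $b_t=T^{-1}E[D_{it}|\gamma_t]$, $u_{it}=D_{it}/(NT)-a_i/T-b_t/N$, and $w_{it}=E[u_{it}|\alpha_i,\gamma_t]$. Thus $E[u_{it}|\alpha_i]=E[u_{it}|\gamma_t]=0$. Define
\[
X_i=a_i+\sum_tu_{it},\quad Y_t=b_t+\sum_iu_{it},\quad \rho_i^2=TE[u_{it}^2|\alpha_i],\quad \tau_t^2=NE[u_{it}^2|\gamma_t].
\]
Omitted subscripts $i,t$ equal $1$.

Let $\Lambda:L^2(\gamma)\to L^2(\alpha)$ be the integral operator with kernel $\sqrt{NT}\,w$. Its singular value decomposition is $\sqrt{NT}\,w=\sum_j\lambda_j\phi_j(\alpha)l_j(\gamma)$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$. Put $\bar a=\sqrt N a$ and $\bar b=\sqrt Tb$, and write $\|\cdot\|$ for $L^2$ norms of functions. Then $\|\bar a\|^2+\|\bar b\|^2+\sum_j\lambda_j^2+NTE[r^2]=1$.

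The concentration index is
\begin{equation}\label{eq:H}
H=\sum_j\lambda_j^4+\|\Lambda^*\bar a\|^2+\|\Lambda\bar b\|^2,\qquad\text{so that}\qquad \lambda_1^4\le H\le\lambda_1^2 .
\end{equation}
With the truncated cube $\psi(y)=y^3/(1\vee|y|)$, let
\[
\mu=NE[\psi(X)]+TE[\psi(Y)],\qquad \vartheta=\ip{\bar a}{\Lambda\bar b}=NTE[awb].
\]
The skewness coefficients of the two statistics are
\[
\kappa_S=\mu/6+\vartheta,\qquad \kappa_\cT=-\mu/3-\vartheta .
\]

We make one assumption, relative to a sequence $x_n\ge1$.

\begin{assumption}\label{a:L}
(i) $x_n^4/(N\wedge T)\to0$. (ii) For some positive $\eta\to0$,
\begin{gather*}
e^{2x_n^2}\Big\{NE\big[a^2;|a|>\tfrac\eta{x_n}\big]+TE\big[b^2;|b|>\tfrac\eta{x_n}\big]+NTE\big[u^2;\,|u|>\tfrac\eta{x_n^3}\text{ or }\rho\vee\tau>\tfrac\eta{x_n^2}\big]\Big\}\to0,\\
x_n^4\Big\{NE\big[a^4;|a|\le\tfrac\eta{x_n}\big]+TE\big[b^4;|b|\le\tfrac\eta{x_n}\big]\Big\}\to0 .
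\end{gather*}
\end{assumption}

For $x_n=1$, the last line is automatic and the assumption is a Lindeberg condition involving only second moments. At the other extreme, suppose that $\bar a$, $\bar b$ and $\sqrt{NT}u$ have bounded sub-gaussian norms, and that $N\rho^2$ and $T\tau^2$ are uniformly bounded. Then (i) implies (ii): take $\eta\to0$ with $\eta^2(N\wedge T)/x_n^4\to\infty$. The assumption does not restrict $N/T$ or the variance shares of the terms in \eqref{eq:hoeff}.

Write $\bar\Phi=1-\Phi$ for the standard gaussian tail.

\begin{theorem}[Exact Zone of Gaussian Approximation]\label{thm:main}
Suppose that Assumption \ref{a:L} holds with $x_n\to\infty$. Let $Z$ be either $S$ or $\cT$.
\begin{enumerate}
\item[(i)] If $x_n^4H\to0$, then uniformly in $0\le x\le x_n$,
\[
P(\pm Z>x)=\bar\Phi(x)\exp(\pm\kappa_Zx^3)\,(1+o(1)).
\]
\item[(ii)] The following statements are equivalent.
\begin{enumerate}
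\item[(a)] $\sup_{0\le x\le x_n}|P(\pm Z>x)/\bar\Phi(x)-1|\to0$ for both signs.
\item[(b)] $\sup_{0\le x\le x_n}|P(|Z|>x)/(2\bar\Phi(x))-1|\to0$.
\item[(c)] $x_n^3\kappa_Z\to0$ and $x_n^4H\to0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Letting $x_n$ grow slowly gives the statement for fixed levels.

\begin{corollary}\label{cor:clt}
Suppose that Assumption \ref{a:L} holds with $x_n=1$. Then $S\stackrel d\to N(0,1)$, $\cT\stackrel d\to N(0,1)$, and $\lambda_1\to0$ are equivalent.
\end{corollary}

\begin{remark}\label{rem:CS}
Theorem 1 of \cite{CS} states that $S\stackrel d\to N(0,1)$ for the array $E[D_{it}|\alpha_i,\gamma_t]$, for which $u=w$. In our normalization, its hypotheses include $N\sim T$, $NE[a^4+b^4]\to0$, $E[w^4]/(N(E[w^2])^2)\to0$, and $\sum\lambda_j^4/(\sum\lambda_j^2)^2\to0$. Since $NTE[w^2]\le1$, the third gives $NE[\rho^4]+TE[\tau^4]+NTE[w^4]\to0$. Markov's inequality then yields Assumption \ref{a:L} with $x_n=1$. The fourth gives $\lambda_1\to0$. Hence Corollary \ref{cor:clt} contains that theorem. It dispenses with $N\sim T$, the fourth moments, the cross-moment condition, and the convergence of the variance ratio assumed there. \qed
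\end{remark}

\begin{remark}
Studentization reverses the roles of both $\vartheta$ and $H$. For $\vartheta$, this is visible in $\kappa_S$ and $\kappa_\cT$. For $H$, Lemma \ref{lem:exp} shows that it raises a truncated exponential moment of $S$ and lowers that of $\cT$. For the two-sided $t$-test, skewness and concentration therefore push in opposite directions. Part (ii) shows that they cannot cancel over a whole zone. \qed
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Gaussian factors]
In model \eqref{eq:design}, let $q=1+2c$. There are $J$ nonzero singular values, all equal to $(Jq)^{-1/2}$. The coefficients of $\bar a$ and $\bar b$ on the singular functions all equal $-(c/(Jq))^{1/2}$. The variables $X$ and $Y$ are symmetric. Therefore
\[
\mu=0,\qquad \vartheta=cJ^{-1/2}q^{-3/2},\qquad H=(Jq)^{-1}.
\]
Assumption \ref{a:L} holds whenever $x_n^4=o(N)$ and $x_n^4\le Jq$. To see this, take $\eta\to0$ with $\eta^2N/x_n^4\to\infty$. The variables $a$ and $b$ are gaussian with variance at most $1/N$, while
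\[
\rho^2=\frac{\sum_j\alpha_{1j}^2}{NJq},\qquad u=\frac{\sum_j\alpha_{1j}\gamma_{1j}}{N\sqrt{Jq}} .
\]
By gaussian and Bernstein tail bounds, each exceptional event in Assumption \ref{a:L} has probability at most $e^{-L_nx_n^2}$ with $L_n\to\infty$. The Cauchy--Schwarz inequality completes the verification.

Consequently, for $x_n\to\infty$ with $x_n=o(N^{1/4})$, the gaussian approximation to either statistic is relatively accurate on $[0,x_n]$ if and only if
\[
x_n^4=o(Jq)\qquad\text{and}\qquad x_n^6c^2=o(Jq^3).
\]
For necessity, apply Theorem \ref{thm:main} at the level $x_n\wedge(Jq)^{1/4}$, or Corollary \ref{cor:clt} along subsequences on which $Jq$ is bounded. This gives Table \ref{tab:when}. For $S$, which in this model is a sum of $J$ independent terms, the answer agrees with Cram\'er's classical theorem. \qed
\end{example}

\begin{example}[The exponent in Assumption \ref{a:L}(i) is sharp]\label{ex:iid}
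Let $N=T$ and let the $D_{it}$ be i.i.d.\ gaussian, so that $H=\kappa_\cT=0$. By the analysis of variance, $\hat\sigma^2$ is independent of $S$ and is distributed as
\[
(N^{-1}-N^{-2})\chi^2_{2(N-1)}-N^{-2}\chi^2_{(N-1)^2},
\]
with independent chi-square variables. Thus $\sqrt N(\hat\sigma^2-1)\stackrel d\to2\xi$ with $\xi\sim N(0,1)$. At $x=cN^{1/4}$ with $c>0$ fixed, $\bar\Phi(x\hat\sigma)/\bar\Phi(x)\stackrel d\to e^{-c^2\xi}$. Fatou's lemma gives
\[
\liminf P(\cT>x)/\bar\Phi(x)\ge e^{c^4/2}>1. \tag*{\qed}
\]
\end{example}

\section{Discussions}

Table \ref{tab:lit} places the theorem among the closest earlier results.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
Reference & Setting & Studentized & Error & Conditions\\
\hline\hline
\cite{CS} & Two-way arrays & No & Absolute & Sufficient\\
\cite{CSZ} & Non-degenerate $U$-statistics & Yes & Relative & Sufficient\\
\cite{FK} & Homogeneous sums & No & Relative & Sufficient\\
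This paper & Two-way arrays & Both & Relative & Necessary and sufficient\\
\hline
\end{tabular}
\caption{Related gaussian approximations. The last row maintains Assumption \ref{a:L}.}\label{tab:lit}
\end{table}

For the light-tailed arrays described after Assumption \ref{a:L}, TWCR $p$-values are relatively accurate down to $1/m$ when
\[
\log m=o\Big(\min\big\{(N\wedge T)^{1/2},\,H^{-1/2},\,|\kappa_\cT|^{-2/3}\big\}\Big).
\]
Given the first restriction, the other two are necessary. By Example \ref{ex:iid}, the first cannot be relaxed in general. We do not claim that Assumption \ref{a:L} is necessary for each individual array, and we have not sought the optimal rate of the $o(1)$ term.

\appendix
\section*{Appendix}

\section{Auxiliary Results}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable or of the length of a random vector, and $|\cdot|$ for the Euclidean norm. Constants in $\lesssim$, $O(\cdot)$ and $C$ are absolute, except that they may depend on the number $L$ introduced in Section \ref{sec:tilt}.

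\subsection{Moment inequalities and truncation}

\begin{lemma}\label{lem:ineq}
Let $\xi_j$ be finitely many independent variables, let $\xi'_j$ be independent copies, and let $p\ge2$. For vector-valued $\xi_j$, put $M=\|\max_j\|\xi_j\|\|_p$.
\begin{enumerate}
\item[(I1)] If the $\xi_j$ are centered in a separable Hilbert space and $\sC=\sum_jE[\xi_j\otimes\xi_j]$, then
$\|\sum\xi_j\|_p\lesssim(\tr\sC)^{1/2}+(p\|\sC\|_\op)^{1/2}+pM$.
\item[(I2)] If $\xi_j\ge0$, then $\|\sum\xi_j\|_p\lesssim\sum E\xi_j+pM$.
\item[(I3)] Let $F$ be a real function of the $\xi_j$, and let $F^{(j)}$ use $\xi_j'$ in place of $\xi_j$. Then $\|F-EF\|_p\lesssim\sqrt p\,\|V^{1/2}\|_p$, where $V=\sum_jE[(F-F^{(j)})^2|\xi]$.
\item[(I4)] For Hilbert-valued kernels, $\|\sum_{j\ne k}h_{jk}(\xi_j,\xi_k)\|_p\lesssim\|\sum_{j\ne k}h_{jk}(\xi_j,\xi'_k)\|_p$.
\item[(I5)] In the setting of (I1), $\|\sum_{j\ne k}\ip{\xi_j}{\xi_k}\|_p\lesssim p\{\|\sC\|_\HS+M(\tr\sC)^{1/2}+pM^2\}$.
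\end{enumerate}
\end{lemma}

\begin{proof}
(I1) and (I2) are Proposition 3.1 and Corollary 2.2 of \cite{GLZ}. (I3) follows from Theorem 2 of \cite{BBLM}, and (I4) is Theorem 3.1.1 of \cite{dlPG}.

For (I5), let $U=\sum\xi_j$ and $U'=\sum\xi_j'$. By (I4), it suffices to bound $\ip U{U'}$ and $\sum\ip{\xi_j}{\xi_j'}$. By (I1), the latter has norm $\lesssim M(p\tr\sC)^{1/2}+pM^2$. For the former, apply (I1) given $U'$ and then to $U'$:
\[
\|\ip U{U'}\|_p\lesssim\sqrt p\|\sC^{1/2}U'\|_p+pM\|U'\|_p\lesssim p\|\sC\|_\HS+p^{3/2}M\|\sC\|_\op^{1/2}+pM(\tr\sC)^{1/2}+p^2M^2 .
\]
The second term is at most the sum of the first and the last.
\end{proof}

We say that an array is \emph{bounded at level $x\ge1$} if, for some positive $\eta\to0$,
\begin{equation}\label{eq:B}
|a|\vee|b|\le\frac\eta x,\qquad\rho\vee\tau\le\frac\eta{x^2},\qquad|u|\le\frac\eta{x^3},\qquad NE[a^4]+TE[b^4]+\frac1{N\wedge T}\le\frac{\eta^2}{x^4}.
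\end{equation}
It is then bounded at every level in $[1,2x]$, with $8\eta$ in place of $\eta$.

\begin{lemma}[Truncation]\label{lem:trunc}
Under Assumption \ref{a:L}, there is a normalized array $D'$, bounded at level $x_n$, such that $\Delta:=\|S-S'\|_2=o(e^{-x_n^2})$ and
\[
E|\hat\sigma^2-\hat\sigma'^2|+|H-H'|+|\vartheta-\vartheta'|+|\mu-\mu'|\lesssim\Delta .
\]
\end{lemma}

\begin{proof}
Let $a'$ be the centered version of $a1\{|a|\le\eta/x_n\}$, and define $b'$ likewise. Let
\[
\tilde u=u1\{|u|\le\eta/x_n^3,\ \rho\vee\tau\le\eta/x_n^2\},\qquad u'=\tilde u-E[\tilde u|\alpha]-E[\tilde u|\gamma]+E\tilde u .
\]
Given $\alpha$, $u'$ is the centered version of $\tilde u-E[\tilde u|\gamma]$. Hence $TE[u'^2|\alpha]\le2TE[\tilde u^2|\alpha]+2TE[\tilde u^2]\le4\eta^2/x_n^4$, and similarly for columns. So \eqref{eq:B} holds with a larger null sequence $\eta$. The centerings are orthogonal projections that fix $a$, $b$ and $u$, so Assumption \ref{a:L} gives $\Delta=o(e^{-x_n^2})$. Rescaling to unit variance preserves both conclusions.

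Each of the three sums in \eqref{eq:twcr}, with its factor $(NT)^{-2}$, is a positive semidefinite quadratic form in the array. For any centered array of the type considered, its expectation is at most the variance of the sample mean. Cauchy--Schwarz therefore gives $E|\hat\sigma^2-\hat\sigma'^2|\le6\Delta$.

Finally, $\|\Lambda-\Lambda'\|_\HS$, $\|\bar a-\bar a'\|$, $\|\bar b-\bar b'\|$, $\sqrt N\|X-X'\|_2$ and $\sqrt T\|Y-Y'\|_2$ are all at most $\Delta$, and $|\psi(y)-\psi(y')|\le3(|y|+|y'|)|y-y'|$. The remaining bounds follow.
\end{proof}

\subsection{A two-stage change of measure}\label{sec:tilt}

In this subsection, \eqref{eq:B} holds and
\[
\delta:=\sqrt\eta+x^2\sqrt H
\]
is below a small absolute constant. Transposing the array if necessary, we assume $v:=1-\|\bar b\|^2\ge1/2$. Put
\[
H_0=x^4\sum\lambda_j^4,\qquad H_a=x^4\|\Lambda^*\bar a\|^2,\qquad H_b=x^4\|\Lambda\bar b\|^2 .
\]
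Then $H_0+H_a+H_b\le\delta^2$, $\lambda_1^2\le\delta/x^2$, $|\vartheta|\le\delta/x^2$ and $\eta\le\delta^2$.

Let $\mu_1=NE[X^3]$, $\mu_2=TE[b^3]$ and $\mu_3=TE[b\tau^2]$. Given $\alpha_1$, the $u_{1t}$ are independent and centered, and likewise for columns. Hence $NE[X^4]+TE[Y^4]\lesssim\eta^2/x^4$ and $TE[Y^3]=\mu_2+3\mu_3+NTE[u^3]$. Since $|\psi(y)-y^3|\le y^4$,
\begin{equation}\label{eq:mu}
\mu=\mu_1+\mu_2+3\mu_3+O(\eta/x^3),\qquad|\mu_1|+|\mu_2|+|\mu_3|\lesssim\eta/x^2 .
\end{equation}

\paragraph{The measures.}
Let $\omega_i=(\alpha_i,\varepsilon_{i1},\dots,\varepsilon_{iT})$, and let $E_\gamma$ be the $P$-expectation given all the $\gamma_t$. Fix a smooth, compactly supported $\chi$ with $\chi(y)=y$ near $0$ and $|\chi(y)|\le|y|\wedge\frac1{20}$. Let $e_\gamma=E_\gamma\chi(xX)$.

For $\iota\in\{0,1\}$ and $z=\iota x$, define $Q=Q_\iota$ as follows. The $\gamma_t$ are i.i.d.\ with density $1+zb_t$ relative to $P$. Given them, the $\omega_i$ are i.i.d.\ with density
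\[
q_i=1+\iota\{\chi(xX_i)-e_\gamma\}\in[0.9,1.1].
\]
Thus $Q_0=P$, and
\[
\ell:=\log\frac{dQ_1}{dP}=\sum_t\log(1+xb_t)+\sum_i\log\{1+\chi(xX_i)-e_\gamma\}.
\]
We treat the two values of $\iota$ simultaneously.

\paragraph{Order symbols.}
Write $U=\cO(c_p)$ if, for each fixed $L$, $\|U\|_{L^p(Q)}\le C_Lc_p$ for all $2\le p\le Lx^2$. Our bounds $c_p$ are polynomial in $\sqrt p$, so they multiply by H\"older's inequality. We freely use $p\lesssim x^2$.

Call $U$ \emph{negligible} if $U=\cO(p\sqrt\delta)$ and $U\to0$ in $Q$-probability. Then $U\to0$ in each fixed $L^p(Q)$, and the product of $U$ with an $\cO(1)$ variable is negligible. Write $U\approx U'$ if $U-U'$ is negligible.

\paragraph{Column quantities.}
Let $\bb=(b_t)_t$ and $\bu_i=(u_{it})_t$ in $\mathbb R^T$, and define
\[
K=NE_\gamma[\bu\bu^\top],\qquad d_0=NE_\gamma[\bu X],\qquad m=NE_\gamma[X^2].
\]
By Cauchy--Schwarz, for every vector $c$ depending only on the $\gamma_t$ and every variable $\xi$,
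\begin{equation}\label{eq:CS}
\ip c{NE_\gamma[\bu\xi]}^2\le(c^\top Kc)\,NE_\gamma[\xi^2].
\end{equation}
Let $g_t=\sqrt Nw(\cdot,\gamma_t)\in L^2(\alpha)$. Then $\|g_t\|\le\tau_t\le\eta/x^2$, $K_{tt}=\tau_t^2$, and $K_{ts}=\ip{g_t}{g_s}$ for $t\ne s$. Moreover,
\begin{equation}\label{eq:cov}
(1-\eta)\Lambda\Lambda^*\le TE_Q[g\otimes g]\le(1+\eta)\Lambda\Lambda^*,\qquad\bar G:=TE_Qg=z\Lambda\bar b,\qquad\|\bar G\|\le\delta/x .
\end{equation}
Put $\tilde g_t=g_t-\bar G/T$, $G=\sum_t\tilde g_t$ and $a_*=\bar a+(1-1/T)\bar G$. Then $\|a_*\|\le2$ and $\|\Lambda^*(a_*-\bar a)\|\le\delta^{3/2}/x^2$.

\begin{lemma}[Column stage]\label{lem:col}
\hfill
\begin{enumerate}
\item[(a)] $|\bb|$, $\tr K$ and $\|G\|$ are $\cO(1)$. Also $x^2\|K\|_\HS\le\sqrt{H_0}+\cO(\eta)$ and $x^2(\bb^\top K\bb)^{1/2}\le\sqrt{H_b}+\cO(\sqrt p\eta)$.
\item[(b)] $x^2m\approx x^2v+\iota x^3(2\vartheta+\mu_3)+U_1$, where $U_1:=\iota H_b+x^2(m-E_Qm)=\cO(p\delta)$ and $\Var_QU_1=4H_a+2H_0+O(\delta^{5/2})$. In particular, $m=\cO(1)$.
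\item[(c)] $x^2|d_0|=\cO(\sqrt p\delta)$ and $x^4E_Q|d_0|^2=H_a+H_0+O(\delta^{5/2})$.
\item[(d)] $x^3\ip\bb{d_0}\approx x^3(\vartheta+\mu_3)+\iota H_b+U_2$, where $U_2:=x^3\ip{\Lambda\bar b}G=\cO(\sqrt p\delta^{3/2})$ is centered.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first three bounds follow from (I1), (I2) and \eqref{eq:cov}. Next,
\[
\|K\|_\HS\le\Big\|\sum g_t\otimes g_t\Big\|_\HS+\Big(\sum\tau_t^4\Big)^{1/2},\qquad\sum\tau_t^4\le\eta^2x^{-4}\tr K .
\]
The mean of $\sum g_t\otimes g_t$ has norm at most $(1+\eta)\sqrt{H_0}/x^2$. Apply (I1) to its fluctuation in the space of Hilbert--Schmidt operators. There $\tr\sC$ and $M$ are $O(\eta^2/x^4)$. Also $\|\sC\|_\op\le2\eta^2\lambda_1^2/x^4$, because $\ip g{Ag}^2\le\eta^2x^{-4}\|Ag\|^2$ for every operator $A$. So the fluctuation is $\cO(\eta/x^2)$.

Let $\beta=\sum b_tg_t$, so that $(\bb^\top K\bb)^{1/2}\le\|\beta\|+\eta|\bb|/x^2$. We have
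\begin{equation}\label{eq:beta}
\|E_Q\beta-\Lambda\bar b\|=z\|TE[b^2g]\|\le x\lambda_1(TE[b^4])^{1/2}\le\eta/x^2 .
\end{equation}
By (I1) with $\tr\sC\lesssim\eta^2/x^4$ and $M\lesssim\eta^2/x^3$, $\beta-E_Q\beta=\cO(\sqrt p\eta/x^2)$.

(b) We have $m=\|\bar a\|^2+2\sum_t\ip{\bar a}{g_t}+\sum_{t,s}K_{ts}$. Therefore
\begin{align}
E_Qm&=v+z(2\vartheta+\mu_3)+(1-1/T)z^2\|\Lambda\bar b\|^2=v+O(\delta/x),\label{eq:Em}\\
m-E_Qm&=2\ip{a_*}G+\sum_{t\ne s}\ip{\tilde g_t}{\tilde g_s}+\sum_t(\tau_t^2-E_Q\tau_t^2).\nonumber
\end{align}
By (I1) and (I5), the first two terms in the second line are $\cO(p\delta/x^2)$, and the third is $\cO(\sqrt p\eta/x^2)$. The first two are uncorrelated, with variances $4\ip{a_*}{\sC_Ga_*}$ and $2(1-1/T)\|\sC_G\|_\HS^2$. Here $\sC_G=TE_Q[g\otimes g]-\bar G\otimes\bar G/T$ is the covariance of $G$. Now use \eqref{eq:cov} and $\|\bar G\|^2/T\le\eta^2/x^6$.

(c) The coordinates of $d_0$ are
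\begin{equation}\label{eq:d0}
(d_0)_t=\tau_t^2+\ip{g_t}{a_*}+\ip{g_t}{G-\tilde g_t}.
\end{equation}
The first of these three vectors has length $\cO(\eta/x^2)$. For fixed $f\in L^2(\alpha)$, (I2) gives
\begin{equation}\label{eq:f}
\Big\|\sum_t\ip{g_t}f^2\Big\|_p\lesssim\|\Lambda^*f\|^2+p\eta^2\|f\|^2/x^4 .
\end{equation}
This handles the second vector. In the third, (I4) lets us replace $G-\tilde g_t$ by an independent copy $G'-\tilde g_t'$. The vector $(\ip{g_t}{\tilde g_t'})_t$ has length at most $2\eta x^{-2}(\tr K)^{1/2}$. For the rest, apply \eqref{eq:f} conditionally with $f=G'$, using $\|G'\|=\cO(1)$ and $\|\Lambda^*G'\|=\cO(\sqrt p\delta/x^2)$ from (I1). This proves the first claim. The second follows from \eqref{eq:cov} and
\[
E_Q\sum_t\ip{g_t}{a_*+G-\tilde g_t}^2=(1+O(\eta))\big\{\|\Lambda^*a_*\|^2+(1-1/T)\tr(\Lambda^*\sC_G\Lambda)\big\}.
\]

(d) Multiply \eqref{eq:d0} by $b_t$ and sum over $t$. By (I1), the first sum is $\mu_3+\cO(p\eta/x^3)$.

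The second sum has $P$-mean $\ip{\Lambda\bar b}{a_*}=\vartheta+(1-1/T)\iota H_b/x^3$. Its $Q$-mean differs from this by at most $x(TE[b^4])^{1/2}\|\Lambda^*a_*\|\lesssim\eta/x^3$. Its variance is at most $2\eta^2x^{-2}\|\Lambda^*a_*\|^2$ and its summands are $O(\eta^2/x^3)$. So its fluctuation is $\cO(p\eta/x^3)$.

The third sum equals
\[
(1-1/T)\ip{E_Q\beta}G+\sum_{t\ne s}\ip{b_tg_t-E_Q[bg]}{\tilde g_s}.
\]
For fixed $f$, (I1) gives $\ip fG=\cO(\|f\|\sqrt{p\delta}/x)$. This bounds $U_2$ and, with \eqref{eq:beta}, shows that the first term is $\{U_2+\cO(\sqrt p\eta)\}/x^3$. For the second term, apply (I5) to the centered versions of $(xb_t/\eta\pm1)g_t$ and subtract the two resulting sums. This gives $\cO(p\eta\delta/x^3)$.
\end{proof}

We need three auxiliary functions:
\[
h_0(y)=\frac{y^4}{1+y^2},\qquad h_1(y)=\log(1+\chi(y))-y+\frac{y^2}2,\qquad h_2(y)=y^2\chi(y).
\]
They satisfy $|h_j|\lesssim y^2$, $(h_j')^2\lesssim h_0$, $|h_j''|\lesssim1$, and $h_j(y)=c_jy^3+O(y^4)$ with $(c_0,c_1,c_2)=(0,\frac13,1)$. In addition,
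\begin{equation}\label{eq:chi}
(1+|y|)|\chi(y)-y|+(\chi(y)-y)^2+|\chi(y)h_1(y)|\lesssim h_0(y).
\end{equation}
Let $F_j=NE_\gamma h_j(xX)$.

\begin{lemma}\label{lem:smooth}
(a) $NE_QE_\gamma[X^4]\lesssim\eta^2/x^4$, $\max_i|X_i|=\cO(\delta/x)$, and $\max_i|\bu_i|=\cO(\delta/x^2)$.

(b) $F_0=\cO(p\delta)$, and $F_j\approx c_jx^3\mu_1$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
(a) Write $\tilde E=E_QE_\gamma$. Under $\tilde E$ and given $\alpha_1$, the $u_{1t}$ are i.i.d. Their sum has mean $s=z(\Lambda\bar b)(\alpha_1)/\sqrt N$ and variance
\[
\tilde\rho^2=\rho^2+zTE[u^2b|\alpha_1]-s^2/T\le2\rho^2 .
\]
Here $|s|\le x\rho\le\eta/x$, $NE[s^2]\le\delta^2/x^2$ and $NE[\rho^2]\le1$. Hence
\[
N\tilde E[X^4]\lesssim NE[a^4+s^4+\rho^4]+NTE[u^4]\lesssim\eta^2/x^4 .
\]
For $4x^2\le p\le Lx^2$, apply (I1) and (I2) given $\alpha_1$, bounding maxima by sums:
\[
\tilde E\big[|X-a|^p+x^p|\bu|^p\,\big|\,\alpha_1\big]\le C^p\big\{(x\rho)^p+x^{2p}\rho^2(\eta/x^3)^{p-2}\big\}\le2C^p\rho^2x^6\eta^{-2}(\eta/x)^p .
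\]
Integrate, use $q\le1.1$, sum over the rows, and take $p$-th roots. As $x^{6/p}\eta^{1-2/p}\lesssim\sqrt\eta\le\delta$, the bounds on the maxima follow. Smaller $p$ are covered by monotonicity.

(b) We first compute the means. We have $N\tilde E[X^3]=NE[(a+s)^3+3(a+s)\tilde\rho^2]+O(\eta/x^3)$, and the same formula with $z=0$ gives $\mu_1$. The difference is bounded by a constant times
\[
NE\big[|s|(a^2+s^2+\rho^2)\big]+xNTE[|ab|u^2]+\eta/x^3\lesssim\eta/x^3 .
\]
Here we used Cauchy--Schwarz for the first term and $2|ab|\le a^2+b^2$ for the second. With (a), this gives $E_QF_j=c_jx^3\mu_1+O(\eta)$.

Next, replace $\gamma_t$ by an independent copy $\gamma'_t$. Since $\varepsilon_{1t}$ is integrated out, we may replace it by a fresh copy as well. Taylor's formula gives
\[
F_j-F_j^{(t)}=xNE_\gamma[h_j'(xX)u_{1t}]-x\ip f{g_t'}+O\big(x^2(\tau_t^2+\tau_t'^2)\big),
\]
where $f=\sqrt NE_\gamma[h_j'(xX)|\alpha_1]$ satisfies $\|f\|^2\lesssim F_0$. By \eqref{eq:CS} and \eqref{eq:cov}, the quantity $V$ in (I3) obeys
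\[
V\lesssim x^2(\|K\|_\op+\lambda_1^2)F_0+\eta^2(1+\tr K).
\]
Lemma \ref{lem:col}(a) and Cauchy--Schwarz then yield
\[
\|F_j-E_QF_j\|_p\lesssim\sqrt p\,\big\{(\delta\|F_0\|_p)^{1/2}+\eta\big\}.
\]
The variable $F_0$ is bounded for each $n$, so the case $j=0$ can be solved to give $\|F_0\|_p\lesssim p\delta$. Hence $F_j-E_QF_j=\cO(p\delta)$ for all $j$. Since $F_0\to0$ in $L^1$ and is bounded in $L^4$, $\|F_0\|_2\to0$. The last display with $p=2$ now gives $\Var_QF_j\to0$.
\end{proof}

Let $\nu=\mu+4\vartheta=2(\kappa_S-\kappa_\cT)$. By \eqref{eq:mu}, $\nu$, $\kappa_S$ and $\kappa_\cT$ are $O(\delta/x^2)$. Define
\begin{gather*}
\Psi_0=xS-\ell-x^2/2-\kappa_Sx^3,\qquad\Psi_1=x^2(\hat\sigma^2-1-x\nu),\\
\Psi_*=|\Psi_0|+|\Psi_1|,\qquad\cE=\{\Psi_*\le x^2/4\}.
\end{gather*}
On $\cE$, $|\hat\sigma^2-1|\le1/2$.

\begin{lemma}[Row stage]\label{lem:row}
Under $P$, $\Psi_*=\cO(x^2\sqrt\delta)$, and so $P(\cE^c)\le(C\delta)^{x^2}$. Under $Q_1$,
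\[
\Psi_0\approx U_1/2,\qquad\Psi_1\approx U_1+U_4,\qquad\Psi_*=\cO(p\sqrt\delta),
\]
where $U_4=\cO(p\delta)$ satisfies
\[
E_QU_4=2H_b+H_a+H_0+O(\delta^{5/2}),\qquad E_QU_4^2\le4.4H_b+2.42H_0+O(\delta^{5/2}).
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:ineq} to the rows given the $\gamma_t$, and then integrate. Conditional norms of maxima are controlled by Lemma \ref{lem:smooth}(a) and Jensen's inequality.

\medskip\noindent\textbf{Step 1: the likelihood ratio.}
By (I2), $\sum_ih_0(xX_i)=\cO(p\delta)$. Therefore
\[
\sum_i(xX_i)^4\le\big(1+\max_i(xX_i)^2\big)\sum_ih_0(xX_i)=\cO(p\delta),
\]
and the left side has mean $O(\eta^2)$. By symmetrization and Khinchine's inequality, $\sum_ih(xX_i)\approx NE_\gamma[q\,h(xX)]$ whenever $|h(y)|\lesssim y^2$.

Since $E_\gamma X=0$, \eqref{eq:chi} gives $N|e_\gamma|\lesssim F_0$. So $Ne_\gamma$ and $e_\gamma x^2m$ are negligible. By Lemma \ref{lem:smooth}(b) and \eqref{eq:chi},
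\begin{equation}\label{eq:rows}
x^2\sum X_i^2\approx x^2NE_\gamma[qX^2]\approx x^2m+\iota x^3\mu_1,\qquad\sum h_1(xX_i)\approx x^3\mu_1/3 .
\end{equation}
By (I1), $x^2|\bb|^2\approx x^2(1-v)+\iota x^3\mu_2$, $x^3\sum b_t^3\approx x^3\mu_2$, and $x^4\sum b_t^4\approx0$. Expanding the logarithms and using Lemma \ref{lem:col}(b), we obtain
\begin{align}
xS-\ell&\approx\tfrac12x^2\Big(|\bb|^2+\sum X_i^2\Big)-\tfrac13x^3(\mu_1+\mu_2),\label{eq:ell}\\
x^2\Big(|\bb|^2+\sum X_i^2\Big)&\approx x^2+\iota x^3(\mu_1+\mu_2+\mu_3+2\vartheta)+U_1.\label{eq:sq}
\end{align}

\medskip\noindent\textbf{Step 2: products across rows.}
Let $\Gamma=2\sum_i\ip\bb{\bu_i}+\sum_{i\ne j}\ip{\bu_i}{\bu_j}$ and $d=NE_\gamma[q\bu]$. Then $d=\iota(xd_0+d_1)$, where $d_1=NE_\gamma[\bu\{\chi(xX)-xX\}]$. By \eqref{eq:CS} and \eqref{eq:chi},
\[
x|d_1|\lesssim(x^2\|K\|_\op F_0)^{1/2}=\cO(\sqrt p\delta),\qquad x^2|\ip\bb{d_1}|\lesssim x^2(\bb^\top K\bb\,F_0)^{1/2}=\cO(p\delta).
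\]
Both tend to zero in probability, because $F_0$ does. Hence $x|d|=\cO(\sqrt p\delta)$, and
\begin{equation}\label{eq:Gam}
x^2E_Q[\Gamma|\gamma]=2x^2\ip\bb d+(1-1/N)x^2|d|^2\approx\iota\big\{2x^3\ip\bb{d_0}+x^4|d_0|^2\big\}.
\end{equation}
With $\tilde\bu_i=\bu_i-d/N$ and $c=\bb+(1-1/N)d$,
\[
U_3:=x^2(\Gamma-E_Q[\Gamma|\gamma])=2x^2\sum_i\ip c{\tilde\bu_i}+x^2\sum_{i\ne j}\ip{\tilde\bu_i}{\tilde\bu_j}.
\]
The conditional covariance of $\sum\tilde\bu_i$ is at most $1.1K$. By Lemma \ref{lem:col}(a), $|c|=\cO(1)$ and $x^2(c^\top Kc)^{1/2}\le\sqrt{H_b}+\cO(\sqrt p\delta^{3/2})$. So (I1) and (I5) give $U_3=\cO(p\delta)$. The two sums in $U_3$ are conditionally uncorrelated, whence
\[
E_QU_3^2\le x^4E_Q\big[4.4\,c^\top Kc+2.42\|K\|_\HS^2\big]\le4.4H_b+2.42H_0+O(\delta^{5/2}).
\]

\medskip\noindent\textbf{Step 3: the variance estimator.}
Put
\[
V^\circ=\sum X_i^2+\sum Y_t^2-\sum u_{it}^2=\sum X_i^2+|\bb|^2+\Gamma .
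\]
The first two terms of \eqref{eq:twcr} equal $\sum X_i^2-(\sum X_i)^2/N$ and $\sum Y_t^2-(\sum Y_t)^2/T$. The third equals $\sum(a_i/T+b_t/N+u_{it})^2-S^2/(NT)$. Expanding the square, with $A=\sum a_i$ and $B=\sum b_t$, gives the deterministic bound
\begin{equation}\label{eq:Vcirc}
|\hat\sigma^2-V^\circ|\lesssim\frac{A^2+B^2+(\sum X_i)^2+\sum a_i^2+|\bb|^2+\sum X_i^2+\sum Y_t^2}{N\wedge T}.
\end{equation}
The conditional means of $A$ and $\sum X_i$ are at most $x\sqrt m$ and $xm$ in absolute value, and $|E_QB|\le x$. So these three sums are $\cO(x)$ by (I1). The sums of squares are $\cO(1)$ by (I2), Steps 1--2, and $\sum Y_t^2=|\bb|^2+\Gamma+\sum|\bu_i|^2$. Thus $x^2(\hat\sigma^2-V^\circ)=\cO(\eta^2)$.

Combine \eqref{eq:mu}, \eqref{eq:ell}--\eqref{eq:Gam} and Lemma \ref{lem:col}(c)--(d). For $\iota=1$, this gives the claims with
\[
U_4=2H_b+x^4|d_0|^2+2U_2+U_3 .
\]
For $\iota=0$, the same relations give $\Psi_*=\cO(p\sqrt\delta)+O(x\delta)$. Markov's inequality with $p=2x^2$ bounds $P(\cE^c)$.
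\end{proof}

\begin{lemma}[Local estimates]\label{lem:local}
(a) For a deterministic $z'=z+O(\delta)$, $\sup_y|Q(S-z'\le y)-\Phi(y)|\lesssim\sqrt\delta/x$.

(b) For $c\in\mathbb R$, $y>0$ and $2\le p\le2x^2$,
\[
E_{Q_1}\big[e^{-x|S-c|};\Psi_*>y\big]\lesssim x^{-1}(Cp\sqrt\delta/y)^{p/2}.
\]
\end{lemma}

\begin{proof}
(a) Write $S=B+\sum X_i$. Given the $\gamma_t$, the $X_i$ are i.i.d. By \eqref{eq:chi}, their sum has conditional mean $zm+O(F_0/x)$, which is within $O(\delta/x)$ of $zE_Qm$ in $L^2(Q)$. By \eqref{eq:rows} and Lemma \ref{lem:col}(b), its conditional variance $v_\gamma$ satisfies $\|v_\gamma-v\|_2\lesssim\sqrt\delta/x$. Together with Lemma \ref{lem:smooth}(a), this shows that
\[
\mathcal G=\{1/4\le v_\gamma\le2,\ NE_\gamma[X^4]\le\eta/x^2\}\qquad\text{satisfies}\qquad Q(\mathcal G^c)\lesssim\delta/x^2 .
\]
On $\mathcal G$, the conditional Lyapunov ratio of $\sum X_i$ is $O(\delta/x)$ by Cauchy--Schwarz. By the Berry--Esseen theorem, $S$ is therefore within Kolmogorov distance $O(\sqrt\delta/x)$ of $B+zE_Qm+\sqrt v\,\xi$, where $\xi\sim N(0,1)$ is independent of $B$.

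The sum $B$ has mean $z(1-v)$ and variance $1-v+O(\eta/x)$, and the third absolute moments of its terms add up to $O(\eta/x^2)$. Apply Lindeberg's replacement argument to the smooth functions $\Phi((y-\cdot)/\sqrt v)$. This gives (a) with $z'=z(1-v+E_Qm)$, and $z'=z+O(\delta)$ by \eqref{eq:Em}.

(b) Split the rows into three groups, each of size at least $N/4$. For $\mathcal A\subset\{1,2,3\}$, let $E_{\mathcal A}$ integrate out the groups in $\mathcal A$ under $Q_1$, given everything else. Given the $\gamma_t$, each $\Psi\in\{\Psi_0,\Psi_1\}$ is a sum of terms involving at most two rows. So $\prod_{j=1}^3(\mathrm{Id}-E_{\{j\}})\Psi=0$, that is,
\[
\Psi=\sum_{\mathcal A\ne\emptyset}(-1)^{|\mathcal A|+1}E_{\mathcal A}\Psi .
\]
If $\Psi_*>y$, one of the fourteen events $\{|E_{\mathcal A}\Psi|>y/14\}$ occurs. By Jensen's inequality and Lemma \ref{lem:row}, each has probability $\pi\le(Cp\sqrt\delta/y)^p$.

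Each of these events is free of one group of rows. Let $I$ be an interval of length $1/x$. On $\mathcal G$, the Berry--Esseen theorem for that group bounds the conditional probability of $\{S\in I\}$ by $C/x$. So the event and $\{S\in I\}$ occur together with probability at most
\[
C\pi/x+(\pi Q_1(\mathcal G^c))^{1/2}\lesssim\sqrt\pi/x .
\]
Summing over a partition of $\mathbb R$ into such intervals proves (b).
\end{proof}

Taking $\iota=0$ and $x=1$ in Lemmas \ref{lem:row} and \ref{lem:local}(a), we record that
\begin{equation}\label{eq:clt}
\text{if an array is bounded at level $1$ and $\lambda_1\to0$, then }S\stackrel d\to N(0,1)\text{ and }\hat\sigma^2\stackrel p\to1 .
\end{equation}
Also, Markov's inequality with $p=2y$ gives $Q_1(\Psi_*>y)\le(C\delta)^y$ for $1\le y\le x^2$. As $\delta$ is small,
\begin{equation}\label{eq:UI}
E_{Q_1}[e^{6\Psi_*};\cE]\lesssim1 .
\end{equation}

\begin{lemma}[The effect of $H$]\label{lem:exp}
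Suppose that $x\to\infty$ and $x^2\sqrt H=\epsilon$, where $\epsilon>0$ is fixed and sufficiently small. Then, for all large $n$,
\[
E_{Q_1}[e^{\Psi_0};\cE]\ge1+\epsilon^2/5,\qquad1-C\epsilon^2\le E_{Q_1}[e^{\Psi_0-\Psi_1/2};\cE]\le1-\epsilon^2/6 .
\]
\end{lemma}

\begin{proof}
Here $\delta\to\epsilon$ and $Q_1(\cE)\to1$. By Lemma \ref{lem:row}, the two exponents differ negligibly from $U=U_1/2$ and $U=-U_4/2$, respectively, and $\|U\|_6\lesssim\epsilon$. By Taylor's formula, Cauchy--Schwarz and \eqref{eq:UI}, each expectation equals
\[
1+E_QU+\tfrac12E_QU^2+O(\epsilon^3)+o(1),
\]
which is $1+O(\epsilon^2)$. Up to $O(\epsilon^{5/2})$, $E_QU+\frac12E_QU^2$ equals $H_b/2+H_a/2+H_0/4\ge\epsilon^2/4$ in the first case. In the second case it is at most $-0.45H_b-0.5H_a-0.1975H_0\le-0.19\epsilon^2$, up to the same error.
\end{proof}

\subsection{A dominant factor}

The limit law in the next proof is of the type found by Menzel \cite{Me}; see also \cite{DDG25}. We derive it under our conditions.

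\begin{lemma}\label{lem:dom}
Let the array be bounded at level $1$, and let $Z\in\{S,\cT\}$. If $P(|Z|>y)\to2\bar\Phi(y)$ for every $y\ge0$, then $\lambda_1\to0$.
\end{lemma}

\begin{proof}
Suppose not. Along a subsequence, $\lambda_j\to\lambda_j^\circ$ for every $j$, with $\lambda_1^\circ>0$. Let $J\le\infty$ be the number of positive limits. We may also assume that $A_j:=\ip{\bar a}{\phi_j}\to A_j^\circ$ and $B_j:=\ip{\bar b}{l_j}\to B_j^\circ$ for $j\le J$. Let $\xi_0,\xi_j,\zeta_j$ be independent $N(0,1)$, and set
\[
F=\sum_{j\le J}(A_j^\circ\xi_j+B_j^\circ\zeta_j+\lambda_j^\circ\xi_j\zeta_j),\qquad s^2=1-\Var F .
\]
We claim that
\begin{equation}\label{eq:limit}
(S,\hat\sigma^2)\stackrel d\to(F+s\xi_0,V),\qquad V=s^2+\sum_{j\le J}\big\{(A_j^\circ+\lambda_j^\circ\zeta_j)^2+(B_j^\circ+\lambda_j^\circ\xi_j)^2-\lambda_j^{\circ2}\big\}.
\end{equation}
The numerator in \eqref{eq:Vcirc} has bounded $P$-mean, so we may replace $\hat\sigma^2$ by $V^\circ$.

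Since $\phi_j=\Lambda l_j/\lambda_j$, we have $|\phi_j|/\sqrt N\le\eta/\lambda_j$, and likewise $|l_j|/\sqrt T\le\eta/\lambda_j$. Let $J_n\uparrow J$ so slowly that $\eta\sum_{j\le J_n}\lambda_j^{-1}\to0$ and $(\lambda_j,A_j,B_j)_{j\le J_n}$ converges in $\ell^2$. For each $j\le J_n$, subtract $A_j\phi_j/\sqrt N$ from $a$, $B_jl_j/\sqrt T$ from $b$, and $\lambda_j\phi_jl_j/\sqrt{NT}$ from $u$. Mark the remaining array by $\dagger$. It satisfies \eqref{eq:B} at level $1$ with another null sequence, its largest singular value tends to zero, and the variance of its mean $S^\dagger$ tends to $s^2$.

Apply \eqref{eq:clt} to this array, after adding fixed linear combinations of the $\phi_j/\sqrt N$ to $a^\dagger$ and of the $l_j/\sqrt T$ to $b^\dagger$. We rescale if the limiting variance is positive, and use Markov's inequality otherwise. It follows that $V^{\circ\dagger}\stackrel p\to s^2$, and that
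\[
S^\dagger,\qquad\xi_j^n=N^{-1/2}\sum_i\phi_j(\alpha_i),\qquad\zeta_j^n=T^{-1/2}\sum_tl_j(\gamma_t)
\]
converge jointly to $s\xi_0$, $\xi_j$ and $\zeta_j$.

Now restore the first $k$ factors, with $k$ fixed. The row totals become
\[
X_i^\dagger+N^{-1/2}\sum_{j\le k}(A_j+\lambda_j\zeta_j^n)\phi_j(\alpha_i).
\]
The variables $N^{-1}\sum_i\phi_j(\alpha_i)\phi_{j'}(\alpha_i)-1\{j=j'\}$ and $N^{-1/2}\sum_i\phi_j(\alpha_i)X_i^\dagger$ are sums of independent centered terms given the $\gamma_t$. Their second moments are at most $\eta^2/\lambda_j^2\to0$. The same holds for columns. Moreover, $\Var(\sum u_{it}^2)\le NTE[u^4]+NE[\rho^4]+TE[\tau^4]\to0$ for each of these arrays, so restoring the factors raises $\sum u_{it}^2$ by $\sum_{j\le k}\lambda_j^2+o_p(1)$.

This identifies the limit when $k$ factors are restored. By Cauchy--Schwarz, as in Lemma \ref{lem:trunc}, the factors $k<j\le J_n$ change $(S,V^\circ)$ by an amount that vanishes in $L^1$ as $n\to\infty$ and then $k\uparrow J$. Hence \eqref{eq:limit} holds.

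If $Z=S$, Jensen's inequality given $(\xi_1,\zeta_1)$ shows that $Ee^{y|F+s\xi_0|}=\infty$ for $y>1/\lambda_1^\circ$. This contradicts the hypothesis.

Let $Z=\cT$. The squares in $V$ form a convergent series of independent nonnegative variables, each with $0$ in its support. So for some finite $M$, the event $\mathcal A=\{V<s^2-\lambda_1^{\circ2}/2,\ |F|\le M\}$ has positive probability. It is independent of $\xi_0$. With $s'=(s^2-\lambda_1^{\circ2}/2)_+^{1/2}$, the portmanteau theorem gives
\[
2\bar\Phi(y)\ge P(|F+s\xi_0|>ys',\ \mathcal A)\qquad\text{for all }y>0 .
\]
If $s>0$, then $s'<s$ and the right side is at least $P(\mathcal A)\bar\Phi((ys'+M)/s)$. If $s=0$, it equals $P(\mathcal A)$, since $F$ has no atoms. Either case is impossible for large $y$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Reduction to bounded arrays.}
Take $D'$ from Lemma \ref{lem:trunc}. Replacing $D$ by $D'$ changes $x_n^4H$ and $x_n^3\kappa_Z$ by $o(1)$, and changes $(S,\hat\sigma^2)$ by $o_p(1)$. In particular, the weak limits \eqref{eq:clt} and \eqref{eq:limit} carry over to $D$, and with them Lemma \ref{lem:dom}.

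Let $1\le x\le x_n$ be a level at which $\delta$, computed for $D'$, is small. Outside an event of probability at most
\[
\pi=C\Delta^{3/4}+(C\delta)^{x^2},
\]
we have $|S-S'|+|\hat\sigma^2-\hat\sigma'^2|\le\Delta^{1/4}$ and $\hat\sigma'^2\ge1/2$. Hence, for $0\le y\le2x$ and $y'=Cx\Delta^{1/4}=o(1/x)$,
\begin{equation}\label{eq:transfer}
P(\pm Z'>y+y')-\pi\le P(\pm Z>y)\le P(\pm Z'>y-y')+\pi .
\end{equation}
If $\delta\to0$ or $x\to\infty$, then $\pi=o(e^{-3x^2/4})$. This is negligible relative to $\bar\Phi(x+O(1))e^{O(x)}$. We may therefore assume \eqref{eq:B} in the tail calculations below.

Replacing $D$ by $-D$ changes the signs of $Z$ and $\kappa_Z$ and preserves $H$. So it suffices to compute upper tails.

\bigskip\noindent\textbf{Proof of (i).}
For $0\le x\le2$, the claim follows from \eqref{eq:clt} and $\kappa_Z\to0$. Now take an arbitrary sequence $1\le x\le2x_n$ and a bounded array. Then $\delta\to0$.

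Let $c=x$ if $Z=S$, and $c=x\sqrt{1+x\nu}$ if $Z=\cT$. In both cases $c=x+o(1)$. Put $\zeta=x(S-c)$. On $\cE$, $\{Z>x\}=\{\zeta>\Psi'\}$, where $\Psi'=0$ for $S$ and $\Psi'=x^2(\hat\sigma-\sqrt{1+x\nu})$ for $\cT$. In both cases $|\Psi'|\le|\Psi_1|$. Since $x^2\sqrt{1+x\nu}=x^2+x^3\nu/2+O(\delta^2)$ and $\kappa_\cT=\kappa_S-\nu/2$,
\[
-\ell=-x^2/2+\kappa_Zx^3-\zeta+\Psi_0+O(\delta^2).
\]
Therefore
\begin{equation}\label{eq:conj}
P(Z>x,\ \cE)=e^{-x^2/2+\kappa_Zx^3+o(1)}\,E_{Q_1}\big[e^{-\zeta+\Psi_0};\ \zeta>\Psi',\ \cE\big].
\end{equation}

The integrand is at most $e^{3\Psi_*-|\zeta|}$. Let $y_0=\delta^{1/4}$. Apply Lemma \ref{lem:local}(b) with $p=2$ on $\{y_0<\Psi_*\le1\}$, and with $p=2j$ on $\{j<\Psi_*\le j+1\}$ for $1\le j\le x^2$. The event $\{\Psi_*>y_0\}$ thus contributes at most
\[
\frac Cx\Big\{\delta^{1/4}+\sum_{j\ge1}e^{3j}(C\sqrt\delta)^j\Big\}=o(1/x).
\]

On $\{\Psi_*\le y_0\}\subset\cE$, the integrand lies between $e^{-y_0-\zeta}1\{\zeta>y_0\}$ and $e^{y_0-\zeta}1\{\zeta>-y_0\}$. For these two functions of $S$, removing the restriction $\Psi_*\le y_0$ costs $o(1/x)$, again by Lemma \ref{lem:local}(b). They have bounded total variation. So by Lemma \ref{lem:local}(a), replacing $S-c$ by a gaussian variable with mean $z'-c=o(1)$ and unit variance also costs $o(1/x)$. Both gaussian expectations equal
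\[
(1+o(1))\int_0^\infty e^{-xy}\Phi'(y)\,dy=(1+o(1))e^{x^2/2}\bar\Phi(x),
\]
which is of exact order $1/x$.

Thus \eqref{eq:conj} equals $\bar\Phi(x)e^{\kappa_Zx^3}(1+o(1))$. Finally, $P(\cE^c)\le(C\delta)^{x^2}$ is of smaller order, because $|\kappa_Z|x^3\lesssim\delta x$. As the sequence $x$ was arbitrary, the convergence is uniform.

\bigskip\noindent\textbf{Proof of (ii).}
By part (i), (c) implies (a), and (a) plainly implies (b). Assume (b). It suffices to show that $x_n^4H\to0$. Indeed, (i) then gives $\cosh(\kappa_Zx_n^3)\to1$, which is the other half of (c).

By Lemma \ref{lem:dom} and \eqref{eq:H}, $H\to0$. Suppose that $x_n^4H$ stays bounded away from zero along a subsequence. Fix a small $\epsilon>0$, and define $x$ by $x^2\sqrt H=\epsilon$, using the bounded array. Then $x\to\infty$, $x\le x_n/2$, and $\delta\to\epsilon$.

For fixed $r>0$, let $I_r=(x-r,x+r]$. By (b) and \eqref{eq:transfer}, uniformly in $|y-x|\le r$,
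\[
e^{xy-x^2/2}P(|Z|>y)=(2+o(1))\,\Phi'(y-x)/x .
\]
Integration by parts yields
\begin{equation}\label{eq:window}
E[e^{xZ-x^2/2};Z\in I_r]+E[e^{-xZ-x^2/2};-Z\in I_r]\to2\{\Phi(r)-\Phi(-r)\}.
\end{equation}

We evaluate the first expectation in a second way. The event $\cE^c$ contributes at most $e^{x^2/2+rx}(C\delta)^{x^2}\to0$. The event $\cE$ contributes
\[
E_{Q_1}\big[e^{x(Z-S)+\kappa_Sx^3+\Psi_0};Z\in I_r,\ \cE\big]=e^{\kappa_Zx^3}E_{Q_1}\big[e^{\Psi+\Xi};Z\in I_r,\ \cE\big].
\]
For $Z=S$, this holds with $\Psi=\Psi_0$ and $\Xi=0$. For $Z=\cT$, we have
\[
x(\cT-S)=-\varrho\,(x^3\nu+\Psi_1)/2,\qquad\varrho:=\frac{2\cT}{x(1+\hat\sigma)},
\]
so it holds with $\Psi=\Psi_0-\Psi_1/2$ and $\Xi=(1-\varrho)(x^3\nu+\Psi_1)/2$.

On $\{\cT\in I_r\}\cap\cE$ and for large $n$, $|1-\varrho|\le1$ and $|1-\varrho|\lesssim(r+1)/x+|\Psi_1|/x^2$. Hence, on this event,
\begin{equation}\label{eq:Xi}
|\Xi|\le C(r+1)x^2|\nu|+\Xi',\qquad0\le\Xi'\le2|\Psi_1|,\qquad\Xi'\to0\text{ in $Q_1$-probability}.
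\end{equation}

Under $Q_1$, $Z-x$ is tight, by Lemma \ref{lem:local}(a) and $\hat\sigma^2-1=x\nu+\Psi_1/x^2$. So for $r$ large, $Q_1(Z\in I_r,\ \Psi_*\le1)$ is bounded away from zero. As $x^2\nu$ is bounded, the first term of \eqref{eq:window} is at least a constant multiple of $e^{\kappa_Zx^3}$. Likewise, the second is at least a constant multiple of $e^{-\kappa_Zx^3}$. Therefore $\kappa_Zx^3$ is bounded.

For $Z=\cT$, it follows that $x^2\kappa_\cT\to0$. Since $x^2\mu\to0$ by \eqref{eq:mu}, also $x^2\nu\to0$. By \eqref{eq:Xi} and the uniform integrability in \eqref{eq:UI}, we may now drop $\Xi$. Letting $r\to\infty$ in \eqref{eq:window}, and using tightness and \eqref{eq:UI} once more, we obtain
\begin{equation}\label{eq:balance}
e^{\kappa_Zx^3}M_++e^{-\kappa_Zx^3}M_-\to2 .
\end{equation}
Here $M_+=E_{Q_1}[e^\Psi;\cE]$, and $M_-$ is the same quantity for the array $-D$.

If $Z=S$, Lemma \ref{lem:exp} gives $M_\pm\ge1+\epsilon^2/5$, which contradicts \eqref{eq:balance}.

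If $Z=\cT$, the lemma gives $1-C\epsilon^2\le M_\pm\le1-\epsilon^2/6$. Then \eqref{eq:balance} forces $\cosh(\kappa_\cT x^3)-1\asymp\epsilon^2$, that is, $|\kappa_\cT|x^3\asymp\epsilon$, for all large $n$ and with absolute constants. Since $x^3=\epsilon^{3/2}H^{-3/4}$,
\[
C^{-1}\epsilon^{-1/2}\le|\kappa_\cT|H^{-3/4}\le C\epsilon^{-1/2}\qquad\text{for all large $n$ in the subsequence.}
\]
The middle term does not depend on $\epsilon$, yet the bounds hold for every small $\epsilon$. Two values of $\epsilon$ with ratio exceeding $C^4$ give a contradiction. Hence $x_n^4H\to0$. \qed

\section{Proof of Corollary \ref{cor:clt}}

If Assumption \ref{a:L} holds with $x_n=1$ and a sequence $\eta$, then it holds for every $x_n\to\infty$ that grows slowly enough, with $x_n^3\eta$ in place of $\eta$. By Lemma \ref{lem:trunc} and \eqref{eq:mu}, whose derivation uses only \eqref{eq:B}, we also have $\mu\to0$.

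If $\lambda_1\to0$, then $H\to0$ and $\vartheta\to0$. So statement (c) of Theorem \ref{thm:main} holds for a slowly growing $x_n$, and (a) gives both limits. Conversely, $Z\stackrel d\to N(0,1)$ implies (a) for a slowly growing $x_n$. Then (c) and \eqref{eq:H} give $\lambda_1\to0$. \qed

\end{document}
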